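# The cost of finding stationary points of DC functions deterministically without subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods that minimize a difference $f=f_1-f_2$ of two convex $L$-Lipschitz functions on $\mathbb{R}^n$ without using subgradients. The aim is a Goldstein stationary point with radius $r$ and tolerance $\varepsilon$. With a suitable subgradient oracle, the number of calls needed is known to be independent of $n$. We prove that if only values and directional derivatives of $f$ are available, and the initial gap may be as large as $2Lr$, then $2^{\Omega(n)}$ calls are necessary for every fixed $\varepsilon/L<2$. This covers every nontrivial tolerance. For large $n$ and $\varepsilon\le cL/n$, where $c$ is an absolute constant, the bound rises to $(L/\varepsilon)^{\Omega(n)}$. The hard functions are piecewise linear, and the same bounds hold for approximating a single subgradient. In contrast, if $f_1$ and $f_2$ can be evaluated separately and exactly, then a deterministic secant method needs only $O(n\log n)$ evaluations when the other parameters are fixed.

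**Keywords:** nonsmooth optimization, DC functions, derivative-free methods, oracle complexity, optimal transport.

**Mathematics Subject Classification:** 90C56, 90C26, 90C60, 65K05.

## 1 Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x)=f_1(x)-f_2(x)\quad\text{subject to}\quad x\in\mathbb{R}^n, \tag{1}$$

where $f_1$ and $f_2$ are convex and $L$-Lipschitz. Such a difference of convex (DC) functions is in general nonregular, and even one of its Clarke subgradients may be hard to compute.

The discrete gradient method [5], and the implemented secant method of Bagirov and Ganjehlou [3], therefore replace subgradients by deterministic differences of function values. In [3, Section 7] this is justified for quasidifferentiable functions whose subdifferential and superdifferential are polytopes. The justification needs step sizes below a threshold that depends on the function and the point. It leaves open whether any deterministic scheme can replace subgradients at a cost polynomial in $n$.

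Goldstein stationarity [10] is the usual setting for such questions. For general Lipschitz functions, randomized subgradient methods reach it at a cost independent of $n$ [8, 23]. Randomized methods that use only function values reach it at a cost linear in $n$ [15]. Deterministic subgradient methods cannot avoid dependence on $n$ [11, 20], and Kornowski [14] and Ding and Yuan [9] recently proved that this dependence is exponential.

These lower bounds do not apply to Problem (1). Kong and Lewis [13] solve it deterministically, at a cost independent of $n$, using values and subgradients that agree with a requested directional derivative. Moreover, convex functions can be minimized deterministically from polynomially many values [18]. One might therefore expect that giving up subgradients in Problem (1) costs a polynomial factor.

We show that the cost is exponential. Let $n\ge2$ and $0<\varepsilon<2L$, and suppose that the initial gap may be as large as $2Lr$, where $r$ is the stationarity radius. Then every deterministic method that uses values and directional derivatives of $f$ needs at least

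$$\frac{1}{6\sqrt n}\left(\frac{4L}{2L+\varepsilon}\right)^{(n-1)/2}-2$$

calls in the worst case. For $\varepsilon\ge 2L$ every point is stationary. For $n\ge6$ we also prove a bound that grows like $(L/\varepsilon)^{n/12-O(1)}$ as $\varepsilon\to0$. The hard functions are differences of polyhedral convex functions, so they lie in the class treated in [3, Section 7].

We then show that separate, exact values of $f_1$ and $f_2$ remove the obstruction. With them, a deterministic secant method matches the randomized bound of [15] up to a logarithm.

As in [11, 14], the lower bounds give the same answer to every call and construct the objective afterwards. The new difficulty is to keep the Lipschitz constants of $f_1$ and $f_2$ bounded, since fitting the answers one at a time adds a kink for each call. We fit all answers at once. Optimal transport assigns a large convex set of admissible slopes to each call, and volume estimates show that one hyperplane cuts all these sets with a margin. Slopes on one side define $f_1$, and slopes on the other side define $f_2$. The qualitative connection between kinks of convex functions and DC surfaces is due to Zajíček [22].

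Section 2 fixes the model. Sections 3 and 4 construct the hard functions, and Section 5 derives the lower bounds. Section 6 approximates subgradients from values of the components, and Section 7 analyses the resulting secant method. Conclusions are drawn in Section 8.

## 2 Preliminaries

We write $B$ for the closed Euclidean unit ball, $S_1$ for the unit sphere, $f'(x,g)$ for the one-sided directional derivative and $\partial f(x)$ for the Clarke subdifferential. A convex function is polyhedral if it is a maximum of finitely many affine functions.

Let $\mathcal D_L$ be the class of objectives in (1). For $f\in\mathcal D_L$ we have

$$\partial f(x)\subseteq\partial f_1(x)-\partial f_2(x)\subseteq 2LB .$$

Also, $f(y)-f(x)=\langle v,y-x\rangle$ for some subgradient $v$ at a point of the segment $[x,y]$ (see [6]). The Goldstein subdifferential is the compact convex set

$$\partial_rf(x)=\operatorname{co}\bigcup_{\|y-x\|\le r}\partial f(y).$$

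**Definition 1** *A point $x$ is Goldstein $(r,\varepsilon)$-stationary if $\partial_rf(x)$ contains a vector of norm at most $\varepsilon$.*

**Definition 2** *A call is a pair $(x,g)\in\mathbb{R}^n\times S_1$, and its answer is $(f(x),f'(x,g))$. A method with budget $T$ is a deterministic rule that makes at most $T$ calls and then returns a vector in $\mathbb{R}^n$.*

The calls and the output may depend arbitrarily on earlier answers. They may also depend on $n,L,r,\varepsilon$, a starting point $x^0$ and a bound $\Delta\ge f(x^0)-\inf f$. Methods that use only function values are a special case.

We denote $m$-dimensional volume by $\operatorname{vol}_m$, and the volume of the unit ball in $\mathbb{R}^m$ by $\omega_m$. The $m$-dimensional volume of the parallelepiped spanned by $v^1,\dots,v^m$ is written $[v^1,\dots,v^m]$. Restricting the integral in $\omega_m=\omega_{m-1}\int_{-1}^1(1-t^2)^{(m-1)/2}dt$ to $|t|\le m^{-1/2}$ gives

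$$\omega_{m-1}\le\sqrt m\,\omega_m. \tag{2}$$

Let $\chi_m$ be the norm of a standard Gaussian vector in $\mathbb{R}^m$. The density of this vector is at most $(2\pi)^{-m/2}$, and $\omega_m\le(2\pi e/m)^{m/2}$. Hence

$$\mathbb P\{\chi_m\le t\sqrt{m/e}\}\le t^m,\qquad t>0. \tag{3}$$

We use two further classical facts. An $m\times n$ matrix $G$ with independent standard Gaussian entries has expected operator norm at most $\sqrt m+\sqrt n$ [7]. For nonempty compact sets $A,A'$ in parallel $m$-dimensional affine subspaces, the Brunn–Minkowski inequality [19] gives

$$\operatorname{vol}_m\big((A+A')/2\big)^2\ge\operatorname{vol}_m(A)\operatorname{vol}_m(A'). \tag{4}$$

## 3 Cells of a sample

A *sample* is a list of pairs $(x^i,g^i)\in\mathbb{R}^n\times S_1$, $i=1,\dots,N$. Repetitions are allowed.

**Definition 3** *Let $\gamma\in(0,1)$. A sample is $\gamma$-blind if there are $u\in S_1$ and polyhedral convex $1$-Lipschitz functions $f_1,f_2$ such that $f=f_1-f_2$ satisfies*

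$$f(x^i)=f'(x^i,g^i)=0,\quad i=1,\dots,N,\qquad\quad \inf\{\langle v,u\rangle: v\in\partial f(x),\ x\in\mathbb{R}^n\}>2\gamma .$$

Thus a blind sample cannot distinguish the zero function from a function that decreases everywhere at a fixed rate in the direction $-u$.

Take numbers $c_i,b_i$, $i=1,\dots,N$, with $c_i=c_j$ whenever $x^i=x^j$. They will be the common values and directional derivatives of the two components.

**Definition 4** *The cell $C_i$ is the set of $p\in\mathbb{R}^n$ such that $\langle p,g^i\rangle=b_i$ and, for every $j\ne i$,*

$$\langle p,x^j-x^i\rangle<c_j-c_i\ \text{ if } x^j\ne x^i,\qquad\quad \langle p,g^j\rangle\le b_j\ \text{ if } x^j=x^i .$$

We write $a^{ij}$ for the normal of the $j$-th condition. That is, $a^{ij}=x^j-x^i$ if $x^j\neq x^i$, and $a^{ij}=g^j$ otherwise. In particular, $a^{ii}=g^i$.

**Proposition 1** *Let $u\in S_1$ and $\lambda>0$. Assume that every set $C_i\cap\lambda B$ contains points $p^i,q^i$ with $\langle p^i,u\rangle>\lambda\gamma$ and $\langle q^i,u\rangle<-\lambda\gamma$. Then the sample is $\gamma$-blind.*

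**Proof:** Put

$$f_1(x)=\frac1\lambda\max_i\{c_i+\langle p^i,x-x^i\rangle\},\qquad f_2(x)=\frac1\lambda\max_i\{c_i+\langle q^i,x-x^i\rangle\}.$$

Both functions are $1$-Lipschitz. By the strict inequalities in Definition 4, the indices active at $x^j$ are exactly those with $x^i=x^j$. Therefore $f_1(x^j)=c_j/\lambda$ and

$$f_1'(x^j,g^j)=\frac1\lambda\max\{\langle p^i,g^j\rangle: x^i=x^j\}=\frac{b_j}\lambda .$$

The same equalities hold for $f_2$. Finally, every subgradient of $f_1-f_2$ lies in the compact set $\lambda^{-1}(\operatorname{co}\{p^i\}-\operatorname{co}\{q^i\})$, on which $\langle\cdot,u\rangle>2\gamma$. □

Next we show that all cells can be made large, whatever the geometry of the sample.

**Proposition 2** *Let $P$ be the orthogonal projection onto a subspace $H$ of dimension $m\ge2$, and assume that $Pa^{ij}\ne0$ for all $i,j$. Then the numbers $c_i,b_i$ can be chosen so that each set $C_i\cap B\cap H$ contains a compact convex set $K_i$ with*

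$$\operatorname{vol}_{m-1}(K_i)\ge\frac{\omega_m}{9N}. \tag{5}$$

**Proof:** We first choose the values. Let $y^1,\dots,y^J$ be the distinct points of the sample, and let $y^\alpha$ occur $N_\alpha$ times. Let $\nu$ be the uniform probability measure on $B\cap H$. For $\bar c\in\mathbb{R}^J$ define

$$\Phi(\bar c)=\int\max_\alpha\{\langle p,y^\alpha\rangle-\bar c_\alpha\}\,d\nu(p)+\sum_\alpha\frac{N_\alpha}{N}\bar c_\alpha .$$

This continuous function does not change when a constant is added to all coordinates. On the set where $\min_\alpha\bar c_\alpha=0$, it is at least $N^{-1}\sum_\alpha\bar c_\alpha-\max_\alpha\|y^\alpha\|$. Hence it has a minimizer.

The points $Py^\alpha$ are distinct, so the maximum in the integrand is attained by a single index for $\nu$-almost every $p$. By dominated convergence, $\partial\Phi/\partial\bar c_\alpha=N_\alpha/N-\nu(W_\alpha)$, where

$$W_\alpha=\{p\in B\cap H:\ \langle p,y^\beta-y^\alpha\rangle<\bar c_\beta-\bar c_\alpha\ \text{ for all }\beta\ne\alpha\}.$$

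Fix a minimizer $\bar c$, and set $c_i=\bar c_\alpha$ when $x^i=y^\alpha$. Then $\operatorname{vol}_m(W_\alpha)=\omega_mN_\alpha/N$.

We now choose the directional derivatives. Fix $\alpha$, and let $I=\{i:x^i=y^\alpha\}$. The convex set $W_\alpha$ contains a compact convex set $K$ of volume at least $0.9\,\omega_mN_\alpha/N$. Put $h^i=Pg^i/\|Pg^i\|$ and

$$K(t)=\{p\in K:\langle p,h^i\rangle\le t_i,\ i\in I\},\qquad t\in[-1,1]^I .$$

Choose $t$ to maximize the continuous function

$$\operatorname{vol}_m(K(t))\exp\Big(-N_\alpha^{-1}\sum_{i\in I}t_i\Big).$$

Comparison with $(1,\dots,1)$ gives $\operatorname{vol}_m(K(t))\ge e^{-2}\operatorname{vol}_m(K)$. In particular, every $t_i>-1$.

Decrease one coordinate $t_i$ by a small $\eta>0$. By maximality, this removes at least the fraction $1-e^{-\eta/N_\alpha}$ of the volume of $K(t)$. The removed part lies in a slab of width $\eta$. The volume of parallel sections of a compact set is upper semicontinuous. Letting $\eta\downarrow0$, we find that the section $K_i=\{p\in K(t):\langle p,h^i\rangle=t_i\}$ satisfies

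$$\operatorname{vol}_{m-1}(K_i)\ge\frac{\operatorname{vol}_m(K(t))}{N_\alpha}\ge\frac{0.9\,\omega_m}{e^2N}\ge\frac{\omega_m}{9N}.$$

With $b_i=t_i\|Pg^i\|$ for $i\in I$, we have $K_i\subseteq C_i\cap B\cap H$. □

**Remark 1** The first half of this proof is the standard solution of a semidiscrete optimal transport problem [2]. The second half adapts the variational proof of Minkowski's theorem on polytopes with prescribed facet areas [19].

## 4 Sufficient conditions for blindness

It remains to find a direction $u$ that serves all cells. The first result applies to every $\gamma<1$. Its midpoint argument comes from the proof of concentration of measure in [1].

**Proposition 3** *Let $n\ge2$ and $\gamma\in(0,1)$. Every sample of size*

$$N<\frac1{6\sqrt n}\left(\frac2{1+\gamma}\right)^{(n-1)/2}$$

*is $\gamma$-blind.*

**Proof:** Apply Proposition 2 with $H=\mathbb{R}^n$. Let $\mu$ be the uniform probability measure on $S_1$. Put $\kappa=(1+\gamma)/2$ and

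$$U_i=\{u\in S_1:\langle p,u\rangle\le\gamma\ \text{ for all } p\in K_i\}.$$

Suppose that $\mu(U_i)>0$. The compact set $\{tu:0\le t\le1,\ u\in U_i\}\subseteq B$ has volume $\mu(U_i)\omega_n$. It therefore has a section $A$ orthogonal to $g^i$ with $\operatorname{vol}_{n-1}(A)\ge\mu(U_i)\omega_n/2$.

For $p\in K_i$ and $w\in A$ we have $\langle p,w\rangle\le\gamma$, and so $\|(p+w)/2\|^2\le\kappa$. Thus $(K_i+A)/2$ lies in a hyperplane section of $\sqrt\kappa B$. By (4) and (5),

$$\frac{\omega_n}{9N}\cdot\frac{\mu(U_i)\omega_n}{2}\le\omega_{n-1}^2\kappa^{n-1}.$$

Using (2), we get $\mu(U_i)\le18Nn\kappa^{n-1}$.

The union of all the sets $U_i$ and $-U_i$ consequently has measure at most $36N^2n\kappa^{n-1}<1$. Any $u$ outside this union satisfies the hypothesis of Proposition 1 with $\lambda=1$. □

The bound in Proposition 3 stays finite as $\gamma\to0$. For small $\gamma$ we instead place the sets $K_i$ in a proper subspace $H$ and take $u$ orthogonal to $H$. We must then show that the cells extend far enough out of $H$. For this we need a projection that does not shrink volumes too much. Projections of this kind were studied by Magen [16].

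In the rest of this section,

$$n\ge6,\qquad k=\lfloor (n-2)/4\rfloor,\qquad m=2k+2 .$$

Note that $4k+2\le n\le4k+5$.

**Proposition 4** *For every sample there is an $m$-dimensional subspace $H$ whose orthogonal projection $P$ has the following properties:*

*(a) $P$ is injective on $\operatorname{span}\{g^i,a^{ij}\}$ for all $i,j$;*

*(b) for all $i,j_1,\dots,j_k$,*

$$[g^i,a^{ij_1},\dots,a^{ij_k}]\le128\cdot16^kN\,[Pg^i,Pa^{ij_1},\dots,Pa^{ij_k}].$$

**Proof:** Let $H$ be the row space of an $m\times n$ standard Gaussian matrix $G$. Almost surely $\dim H=m$ and (a) holds.

Fix a linearly independent tuple from (b). By Gram–Schmidt orthogonalization, $G$ multiplies its volume by a factor distributed as $\prod_{l=k+2}^{2k+2}\chi_l$, with independent factors. Put $Y_l=\chi_l\sqrt{e/l}$. It follows from (3) that $\mathbb E\,Y_l^{-(k+1)}\le l/(l-k-1)$. Hence

$$\mathbb E\Big(\prod_lY_l\Big)^{-(k+1)}\le\binom{2k+2}{k+1}\le4^{k+1}.$$

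By Markov's inequality, $\prod_lY_l\le1/(8N)$ with probability at most $(2N)^{-(k+1)}$.

There are at most $N^{k+1}$ tuples, and $\sqrt{l/e}\ge\sqrt n/4$ for $l\ge k+2$. So, with probability at least $3/4$, the matrix $G$ multiplies the volume of every tuple by at least $(\sqrt n/4)^{k+1}/(8N)$. With probability at least $1/2$ we also have $\|G\|\le4\sqrt n$. Choose $G$ with all these properties.

Since $G=GP$, the volume of a tuple after applying $G$ is at most $\|G\|^{k+1}$ times its volume after applying $P$. This proves (b). □

**Proposition 5** *Let $n\ge 6$ and $\gamma\in(0,1)$. Every sample of size*

$$N\le\frac1{21\sqrt n}\left(\frac1{4000\sqrt n\,\gamma}\right)^{k/3}$$

*is $\gamma$-blind.*

**Proof:** Take $H$ from Proposition 4, and take the cells $C_i$ and the sets $K_i$ from Proposition 2. Let $z^i\in K_i$ be the centroid of $K_i$.

*Normalization of a cell.* Fix $i$, and let $J$ be the set of indices $j$ for which $a^{ij}$ is not parallel to $g^i$. For $j\in J$, property (a) shows that $\langle\cdot,a^{ij}\rangle$ is not constant on $K_i$. The $j$-th inequality of $C_i$ therefore has positive slack at $z^i$. Let $v^j$ be $a^{ij}$ divided by this slack. Then $\langle p-z^i,v^j\rangle\le1$ for $p\in K_i$, and

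$$z^i+w\in C_i\quad\text{whenever}\quad\langle w,g^i\rangle=0\ \text{ and }\ \langle w,v^j\rangle<1\ \text{ for all }j\in J. \tag{6}$$

*A volume bound.* We claim that for all $j_1,\dots,j_k\in J$,

$$[g^i,v^{j_1},\dots,v^{j_k}]\le\rho^k,\qquad\text{where}\quad\rho=348\sqrt n\,\big(2304N^2\sqrt n\big)^{1/k}. \tag{7}$$

We may assume that these vectors are linearly independent. Let $\bar v^l$ be the orthogonal projection of $v^{j_l}$ onto $H\cap(g^i)^\perp$, and put $D=[\bar v^1,\dots,\bar v^k]$. Then

$$[Pg^i,Pv^{j_1},\dots,Pv^{j_k}]=\|Pg^i\|D\le D.$$

Property (b) is unchanged when the vectors are rescaled. In particular, $D>0$.

Let $p$ be uniformly distributed in $K_i$. Since $p-z^i\in H\cap(g^i)^\perp$, each variable $\langle p-z^i,\bar v^l\rangle$ equals $\langle p-z^i,v^{j_l}\rangle$. It has mean zero and is at most $1$, so its absolute value has mean at most $2$. By Markov's inequality, the points of $K_i$ that satisfy

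$$\sum_{l=1}^k|\langle p-z^i,\bar v^l\rangle|\le4k$$

make up at least half of its volume.

The projection of this part of $K_i$ onto $\operatorname{span}\{\bar v^1,\dots,\bar v^k\}$ has volume at most $(8k)^k/(k!D)\le(8e)^k/D$. Each fibre lies in $B$ and has volume at most $\omega_{m-1-k}$. Thus (5) gives

$$\frac{\omega_m}{18N}\le\frac{(8e)^k\omega_{m-1-k}}{D}.$$

By (2), $D\le18N\sqrt n\,(8e\sqrt n)^k$. Together with (b) and $128e<348$, this proves (7).

*The normals lie near a small subspace.* Start with $\operatorname{span}\{g^i\}$, and repeatedly add a vector $v^j$ that is farthest from the current span. The successive distances do not increase. If the first $k$ of them are positive, their product is the volume in (7), so the $k$-th is at most $\rho$. Otherwise the span contains all the $v^j$ after fewer than $k$ additions. In both cases there is a subspace $F_i$ with

$$g^i\in F_i,\qquad\dim F_i\le k,\qquad\operatorname{dist}(v^j,F_i)\le\rho\quad\text{for all } j\in J. \tag{8}$$

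*Choice of the direction.* Since $n-m-k\ge k$, the space $H^\perp\cap F_i^\perp$ contains a $k$-dimensional subspace. Let $P_i$ be the orthogonal projection onto it. Let $Z$ be a standard Gaussian vector in $H^\perp$, a space of dimension at most $5k$.

With probability at least $1/2$ we have $\|Z\|^2\le10k$. By (3), with probability at least $3/4$ we have $\|P_iZ\|>(4N)^{-1/k}\sqrt{k/e}$ for all $i$. Hence some unit vector $u\in H^\perp$ satisfies

$$\|P_iu\|>\tau:=\frac{(4N)^{-1/k}}{\sqrt{10e}},\qquad i=1,\dots,N.$$

Put $w^i=P_iu/(2\rho\|P_iu\|)$. This vector is orthogonal to $F_i$ and has norm $1/(2\rho)$. By (6) and (8), the points $p^i=z^i+w^i$ and $q^i=z^i-w^i$ belong to $C_i$. Their norms are at most $1.01$. Since $z^i\in H$,

$$\langle p^i,u\rangle=-\langle q^i,u\rangle>\frac{\tau}{2\rho}.$$

Finally, $2.02\cdot348\sqrt{10e}<4000$ and $4\cdot2304<21^3$. Therefore

$$\frac{\tau}{2.02\,\rho}>\frac{(21\sqrt n\,N)^{-3/k}}{4000\sqrt n}\ge\gamma ,$$

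and Proposition 1 applies with $\lambda=1.01$. □

## 5 Lower bounds

For $n\ge2$ and $0<\varepsilon<2L$ define

$$N_*=\max\left\{\frac1{6\sqrt n}\left(\frac{4L}{2L+\varepsilon}\right)^{(n-1)/2},\ \ \frac1{21\sqrt n}\left(\frac{L}{2000\sqrt n\,\varepsilon}\right)^{\lfloor(n-2)/4\rfloor/3}\right\}.$$

The second term is less than $1$ when $n<6$. By Propositions 3 and 5, every sample of size less than $N_*$ is $\varepsilon/(2L)$-blind.

**Theorem 1** *Let $n\ge2$, $0<\varepsilon<2L$, $r>0$, $\Delta\ge2Lr$ and $T+2<N_*$. For every method with budget $T$ and every starting point $x^0$ there is a function $\hat f$ such that:*

*(i) $\hat f$ is a difference of two polyhedral convex $L$-Lipschitz functions;*

*(ii) its sublevel sets are bounded, $\hat f(x^0)=0$ and $\inf\hat f\ge-\Delta$;*

*(iii) every call made by the method on $\hat f$ is answered by $(0,0)$;*

*(iv) neither the output nor any point called is Goldstein $(r,\varepsilon)$-stationary for $\hat f$.*

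**Proof:** Run the method, answering every call by $(0,0)$. Form a sample from its calls, its output and $x^0$, attaching arbitrary directions to the last two points. This sample is $\varepsilon/(2L)$-blind.

Multiply the functions from Definition 3 by $\lambda L$, where $\lambda<1$ is sufficiently close to $1$. We obtain $f=f_1-f_2$ with polyhedral convex $\lambda L$-Lipschitz components. It gives zero answers on the sample, and all its subgradients satisfy $\langle v,u\rangle>\varepsilon$.

Take $R>r+\max_i\|x^i\|$ and define

$$\psi(x)=-\Delta+(1-\lambda)L\max\{0,\|x\|_\infty-R\},$$

$$\hat f=\max\{f,\psi\}=\max\{f_1,f_2+\psi\}-f_2 .$$

Properties (i) and (ii) follow from these formulas.

On each ball $x^i+rB$ we have $f\ge-2\lambda Lr>-\Delta=\psi$. Thus $\hat f=f$ in a neighbourhood of each such ball. By induction on the calls, the method repeats the same run on $\hat f$, which proves (iii). Every $v\in\partial_r\hat f(x^i)$ satisfies $\|v\|\ge\langle v,u\rangle>\varepsilon$, which proves (iv). □

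The same bound holds for approximating a subgradient, even if the point at which it is taken is left free.

**Theorem 2** *Let $n\ge2$, $0<\varepsilon<2L$ and $T+2<N_*$. For every method with budget $T$ there is $f\in\mathcal D_L$, with polyhedral components, such that the output of the method is at distance greater than $\varepsilon$ from $\operatorname{co}\bigcup_{x\in\mathbb{R}^n}\partial f(x)$.*

**Proof:** Let $s$ be the output when all answers are zero. Blindness gives $f\in\mathcal D_L$, with polyhedral components, that is consistent with these answers and satisfies $\inf\langle v,u\rangle>\varepsilon$ over all its subgradients. The pair $(-f,-u)$ has the same properties, so we may assume that $\langle s,u\rangle\le0$. The claim follows from $\|v-s\|\ge\langle v-s,u\rangle$. □

**Remark 2** Theorem 2 is consistent with [3, Proposition 13], where the admissible step parameter depends on $f$. It shows that no deterministic rule for choosing such parameters gives a uniform guarantee on $\mathcal D_L$ at subexponential cost. High dimension is essential here: for $n=2$, four directional derivatives yield an exact subgradient [12].

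For comparison, we record the standard bound for direct search.

**Proposition 6** *There is a method that uses at most $1+(1+2\Delta/(r\varepsilon))(1+8L/\varepsilon)^n$ values and returns a Goldstein $(r,\varepsilon)$-stationary point of every $f\in\mathcal D_L$ with $f(x^0)-\inf f\le\Delta$.*

**Proof:** Take an $\varepsilon/(4L)$-net of $S_1$ with at most $(1+8L/\varepsilon)^n$ points. Move from $x$ to $x+rg$ whenever a direction $g$ of the net decreases $f$ by more than $r\varepsilon/2$, and stop otherwise. There are at most $2\Delta/(r\varepsilon)$ moves.

If $x$ is not stationary, separation gives $u\in S_1$ with $\langle v,u\rangle>\varepsilon$ on $\partial_rf(x)$. A point $g$ of the net nearest to $-u$ then satisfies $\langle v,g\rangle<-\varepsilon/2$ on $\partial_rf(x)$. By the mean value theorem, the method does not stop at $x$. □

**Corollary 1** *Fix the ratio $\Delta/(Lr)\ge2$. Let $T_*$ be the least budget that guarantees a Goldstein $(r,\varepsilon)$-stationary point for all $f\in\mathcal D_L$ with $f(x^0)-\inf f\le\Delta$. Then:*

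*(i) $T_*=0$ if $\varepsilon\ge2L$;*

*(ii) $\log T_*=\Theta(n)$ as $n\to\infty$, for every fixed $\varepsilon/L\in(0,2)$;*

*(iii) $\log T_*=\Theta(n\log(L/\varepsilon))$, uniformly for sufficiently large $n$ and $L/\varepsilon\ge4\cdot10^6n$.*

**Proof:** Part (i) holds because all subgradients lie in $2LB$. Parts (ii) and (iii) follow from Theorem 1 and Proposition 6. In (iii) we use $L/(2000\sqrt n\,\varepsilon)\ge(L/\varepsilon)^{1/2}$. □

## 6 Approximation of subgradients from the components

From now on an *evaluation* at $x$ returns both $f_1(x)$ and $f_2(x)$ exactly. Kinks of the components may cancel in $f$, but they add up in $\varphi=f_1+f_2$. A method can therefore detect and avoid them.

Let $0<\varepsilon<2L$ and $\theta=\varepsilon/(20L\sqrt n)$. Let $M$ be the least power of two with $M\ge20/\theta^2$.

**Proposition 7** *Let $y\in\mathbb{R}^n$, $h\in S_1$ and $\ell>0$. With at most $4+2\log_2M$ evaluations one can find a point $y'\in[y,y+\ell h]$ and a number $\sigma$ such that*

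$$\sigma\ge\frac{f(y+\ell h)-f(y)}{\ell}-\theta L, \tag{9}$$

$$|\langle v,h\rangle-\sigma|\le5\theta L\quad\text{whenever } v\in\partial f(z),\ \ \|z-y'\|\le\theta\ell/M. \tag{10}$$

**Proof:** Put $t=\ell/M$. For a function $\psi$ and $a=1,\dots,M+1$, let

$$\sigma_a(\psi)=\frac{\psi(y+ath)-\psi(y+(a-1)th)}{t}.$$

For $a=1,\dots,M$, let

$$\kappa_a=\sigma_{a+1}(\varphi)-\sigma_a(\varphi)\ge0,\qquad\beta_a=\sigma_a(f)-\frac{\theta M}{4}\kappa_a .$$

Since $\sum_a\kappa_a\le4L$, the mean of the numbers $\beta_a$ is at least the right side of (9).

The sum of $\beta_a$ over an interval of indices telescopes and is determined by four evaluations. Halve the interval $\{1,\dots,M\}$ repeatedly, each time keeping a half with the larger sum. Each halving needs at most two new evaluations. We reach an index $a$ for which $\beta_a$ is at least the original mean.

Put $y'=y+ath$ and $\sigma=\sigma_a(f)$. Then (9) holds. All difference quotients of $f$ lie in $[-2L,2L]$, so $\theta M\kappa_a/4\le5L$. Hence $\kappa_a\le\theta L$.

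Let $\|z-y'\|\le\theta t$ and $p\in\partial f_i(z)$, where $i\in\{1,2\}$. The subgradient inequality gives

$$f_i(y'\pm th)\ge f_i(y')\pm t\langle p,h\rangle-2L\theta t .$$

Therefore

$$\sigma_a(f_i)-2\theta L\le\langle p,h\rangle\le\sigma_{a+1}(f_i)+2\theta L\le\sigma_a(f_i)+3\theta L.$$

The last step uses $\sigma_{a+1}(f_i)-\sigma_a(f_i)\le\kappa_a$, which holds because the other component is convex. Subtracting the bounds for $i=1$ and $i=2$ proves (10). □

**Algorithm 1** Approximation of a subgradient near $x$ for a direction $g\in S_1$.

*Step 1.* Choose an orthonormal basis $h^1=g,h^2,\dots,h^n$. Set $y^0=x$ and $\ell_1=r/2$.

*Step 2.* For $j=1,\dots,n$, apply Proposition 7 to $(y^{j-1},h^j,\ell_j)$. Denote the resulting point by $y^j$ and the resulting number by $s_j$. Set $\ell_{j+1}=\theta\ell_j/(2M)$.

*Step 3.* Return $s(x,g)=\sum_js_jh^j$.

**Proposition 8** *Algorithm 1 uses $O(n\log(4nL/\varepsilon))$ evaluations, and its output $s=s(x,g)$ satisfies*

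$$s\in\partial_rf(x)+\frac\varepsilon4B,\qquad\quad\langle s,g\rangle\ge\frac{f(x+rg/2)-f(x)}{r/2}-\frac\varepsilon{20}. \tag{11}$$

**Proof:** The count follows from $M\le40/\theta^2$. We have $\|y^n-x\|\le\sum_j\ell_j\le r$, and

$$\|y^n-y^j\|\le2\ell_{j+1}=\theta\ell_j/M,\qquad j=1,\dots,n.$$

Take $v\in\partial f(y^n)\subseteq\partial_rf(x)$. Then (10) applies to each coordinate, so $\|s-v\|\le5\theta L\sqrt n=\varepsilon/4$. The inequality in (11) follows from (9) with $j=1$. □

**Remark 3** Nested coordinate steps of rapidly decreasing length are taken from [3, 5], and are related to lexicographic differentiation [17]. The inequality in (11) is an approximate form of the quasisecant inequality of [4]. Bisection along a search direction is used in [8, 11, 13]. The additional ingredient here is the penalty $\kappa_a$, which certifies the accuracy of every coordinate.

## 7 A secant method and its complexity

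We use these vectors in a descent scheme of the type developed in [21], [3] and [23].

**Algorithm 2** A secant method based on values of the components.

*Step 1.* Set $x=x^0$.

*Step 2.* Compute $w=s(x,g)$ for a fixed $g\in S_1$.

*Step 3.* If $\|w\|\le3\varepsilon/4$, return $x$. Otherwise set $g=-w/\|w\|$.

*Step 4.* If $f(x+rg/2)-f(x)\le-r\|w\|/8$, replace $x$ by $x+rg/2$ and go to Step 2.

*Step 5.* Compute $s=s(x,g)$. Replace $w$ by the point of least norm in the segment $[w,s]$ and go to Step 3.

**Theorem 3** *Let $f=f_1-f_2$, where $f_1$ and $f_2$ are convex, $L$-Lipschitz and can be evaluated separately and exactly. Let $0<\varepsilon<2L$, $r>0$ and $f(x^0)-\inf f\le\Delta$. Then Algorithm 2 returns a Goldstein $(r,\varepsilon)$-stationary point after*

$$O\left(n\,\frac{L^2}{\varepsilon^2}\Big(1+\frac{\Delta}{r\varepsilon}\Big)\log\frac{4nL}{\varepsilon}\right)$$

*evaluations.*

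**Proof:** By (11) and convexity, $w\in\partial_rf(x)+(\varepsilon/4)B$ at every visit to Step 3. So the returned point is stationary. Also, $\|w\|\le3L$ and $\|s\|\le3L$ throughout.

Each move in Step 4 decreases $f$ by at least $3r\varepsilon/32$. There are therefore at most $32\Delta/(3r\varepsilon)$ moves.

Suppose that Step 5 is reached. The failed test in Step 4 and (11) give

$$\langle s,g\rangle>-\|w\|/4-\varepsilon/20>-\|w\|/2,$$

that is, $\langle s,w\rangle<\|w\|^2/2$. For every $t\in[0,1]$ the new vector $w^+$ satisfies

$$\|w^+\|^2\le\|w+t(s-w)\|^2\le\|w\|^2-t\|w\|^2+36L^2t^2 .$$

Taking $t=\|w\|^2/(72L^2)$, we get

$$\|w^+\|^2\le\|w\|^2\Big(1-\frac{\|w\|^2}{144L^2}\Big).$$

Thus either $w^+=0$ or $\|w^+\|^{-2}\ge\|w\|^{-2}+1/(144L^2)$. Consequently Step 5 is executed at most $1+256L^2/\varepsilon^2$ times at any one point $x$. Proposition 8 now gives the stated count. □

**Corollary 2** *Let $f$ be as in Theorem 3, and assume that $\{x:f(x)\le f(x^0)\}$ is bounded. Take $r_j\downarrow0$ and $\varepsilon_j\downarrow0$ with $\varepsilon_j<2L$. Let $x^j$ be the output of Algorithm 2 started at $x^{j-1}$ with parameters $r_j,\varepsilon_j$. Then $\{x^j\}$ is bounded, and each of its accumulation points is Clarke stationary.*

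**Proof:** The values $f(x^j)$ do not increase, so the sequence is bounded. Let a subsequence converge to $x^*$, and take $\eta>0$. By upper semicontinuity and convexity of the Clarke subdifferential, $\partial_{r_j}f(x^j)\subseteq\partial f(x^*)+\eta B$ for all large $j$ in this subsequence. Hence $\operatorname{dist}(0,\partial f(x^*))\le\varepsilon_j+\eta$. Letting $j\to\infty$ and then $\eta\downarrow0$ gives $0\in\partial f(x^*)$. □

**Remark 4** Corollary 2 needs no counterpart of Assumption 1 in [3], because the inclusion in (11) is proved. The counts in this section refer to exact evaluations. As in [3, Section 7], the step lengths decrease geometrically with the coordinate index, so the required precision grows with $n$. We make no claim about performance in fixed precision.

## 8 Conclusions

Goldstein stationary points of a difference of Lipschitz convex functions can be found at a cost polynomial in the dimension with any one of three resources: a suitable subgradient oracle [13], randomization [15], or separate exact values of the components (Theorem 3). Theorem 1 shows that a deterministic method with only values and directional derivatives of the objective needs exponentially many calls. This holds at every fixed nontrivial tolerance, even for piecewise linear objectives, once the initial gap may be as large as $2Lr$.

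The constants in the exponents remain open. For fixed $n\ge6$ and fixed $\Delta/(Lr)\ge2$, our results place the exponent of $L/\varepsilon$ between $\lfloor(n-2)/4\rfloor/3$ and $n+1$. We also have not shown that the factor $\sqrt n$ inside the power in Proposition 5 can be removed. Removing it would extend Corollary 1(iii) to all sufficiently small $\varepsilon/L$, independently of $n$.
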